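# A Short Proof of the Typed Normal Form for Classical Categorial Grammars

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Classical Categorial Grammars (CCGs, also called AB-grammars) describe a language by giving each word a finite set of categories. A category says which arguments the word expects, and on which side. Forgetting the sides leaves a type, of the kind used in Montague semantics. CCGs with a bounded number of categories per word can be learned from functor-argument structures (Buszkowski and Penn, 1990; Kanazawa, 1998). Dudau-Sofronie, Tellier and Tommasi (2003) studied learning from sentences annotated with types instead. For this purpose they introduced the class $\mathcal{G}_{Type}$ of grammars in which no word has two categories of the same type. Their main theorem says that every CCG generates the same structures as some member of this class.

Their proof, the only earlier one we know of, repairs the grammar step by step. Removing one clash between categories may create others, so clashes are grouped into "type-indistinguishable sets" and traced back to the initial grammar. A counting argument gives termination, and an analysis in six cases shows that each step preserves the structures.

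We give a proof with no repair process. Each category $X$ is replaced by two marked copies $X^{/}$ and $X^{\backslash}$, defined by one equation that does not depend on the grammar. Two short inductions then prove the theorem, without appeal to any earlier result. The construction exactly doubles the lexicon, and this factor cannot be lowered in general.

The idea of giving an argument a forward and a backward version comes from the original proof, which replaces a clashing argument by two fresh basic categories. Annotating a symbol with its role in a derivation is also a familiar device, as in the rule tags of Eisner (1996) and the parent annotation of Johnson (1998). What we add is to keep each argument whole and to record its direction on its final result. This can be done everywhere at once and creates no new clash.

Section 2 recalls the definitions, and Section 3 contains the whole proof. Section 4 gives two complements, on the size of the lexicon and on the number of basic categories. Section 5 compares the two proofs.

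## 2 Grammars and Types

The notions in this section are those of Dudau-Sofronie et al. (2003).

### 2.1 Classical Categorial Grammars

Fix a vocabulary $\Sigma$ and a countably infinite set $\mathcal{B}$ of basic categories, one of which is the axiom $S$. Let $D=\{/,\backslash\}$ be the set of **directions**. The set $Cat_{\mathcal{B}}$ of categories consists of the basic categories and the compound ones $e(A,B)$, with $e\in D$ and $A,B\in Cat_{\mathcal{B}}$. In $e(A,B)$, we call $e$ the main operator, $A$ the argument and $B$ the result. Categories combine by two rules:

- forward application, $FA:\ /(A,B)\cdot A\to B$;
- backward application, $BA:\ A\cdot\backslash(A,B)\to B$.

A **CCG** is a finite set $G\subset\Sigma\times Cat_{\mathcal{B}}$ of assignments. For $a\in\Sigma$ we put $G(a)=\{X\mid\langle a,X\rangle\in G\}$.

### 2.2 Canonical Types

The **type** $h(X)$ of a category $X$ is what remains when its operators are erased:

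$$h(P)=P\quad(P\in\mathcal{B}),\qquad h(e(A,B))=(h(A),h(B)).$$

### 2.3 The Class $\mathcal{G}_{Type}$

**Definition 1.** *A CCG $G$ belongs to $\mathcal{G}_{Type}$ if $h$ is injective on $G(a)$ for every $a\in\Sigma$.*

*Example 1.* We borrow from the same authors the grammar

$$G_0=\{\langle b,S\rangle,\ \langle a,/(S,S)\rangle,\ \langle a,\backslash(S,S)\rangle\},$$

which generates $a^*ba^*$. It lies outside $\mathcal{G}_{Type}$, since both categories of $a$ have type $(S,S)$.

## 3 Structure Languages of $\mathcal{G}_{Type}$

A **functor-argument structure** is either a word $a\in\Sigma$ or a tree $FA(u,v)$ or $BA(v,u)$, where $u$ and $v$ are structures. In both trees, $u$ is the *functor* and $v$ the *argument*. The *direction* of the tree is $/$ for $FA$ and $\backslash$ for $BA$.

Let $G(t)$ be the set of categories that $G$ derives at the root of the structure $t$. For a word, this set was defined above. If $t$ has direction $e$, functor $u$ and argument $v$, the two rules say that

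$$G(t)=\{B\mid e(A,B)\in G(u)\text{ for some }A\in G(v)\}.\tag{1}$$

The **Structure Language** of $G$ is $FL(G)=\{t\mid S\in G(t)\}$. Grammars with the same Structure Language are *strongly equivalent*.

### 3.1 The Main Result

**Theorem 1** (Dudau-Sofronie, Tellier and Tommasi, 2003). *Whatever $\Sigma$ and $\mathcal{B}$ are, every CCG $G$ satisfies $FL(G)=FL(G')$ for some $G'\in\mathcal{G}_{Type}$.*

The plan is to copy each operator to a place where $h$ does not erase it, namely the rightmost basic category of its argument. A constituent may be taken as an argument from either side, so each word receives both marked versions of each of its categories.

*Example 2.* In $G_0$, keep $S$ for the axiom and for forward arguments, and use a second copy $T$ for backward arguments:

$$G_0'=\left\{\begin{array}{ll}\langle b,S\rangle,&\langle b,T\rangle,\\ \langle a,/(S,S)\rangle,&\langle a,/(S,T)\rangle,\\ \langle a,\backslash(T,S)\rangle,&\langle a,\backslash(T,T)\rangle\end{array}\right\}.$$

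The four categories of $a$ have four different types. Both structures of $aba$ survive. We obtain $FA(a,BA(b,a))$ from $/(S,S)\cdot T\cdot\backslash(T,S)$, and $BA(FA(a,b),a)$ from $/(S,T)\cdot S\cdot\backslash(T,S)$.

**Definition 2.** *List $\mathcal{B}$ without repetition as $P_0=S,P_1,P_2,\dots$, and put $P_n^{/}=P_{2n}$ and $P_n^{\backslash}=P_{2n+1}$. Extend this marking to compound categories by*

$$\big(e(A,B)\big)^d=e(A^e,B^d)\qquad(d,e\in D).\tag{2}$$

*For a CCG $G$, let $G'$ be the CCG*

$$G'=\{\langle a,X^d\rangle\mid\langle a,X\rangle\in G,\ d\in D\}.$$

The numbering serves only to ensure that $S^{/}=S$ and that $(P,d)\mapsto P^d$ is injective on $\mathcal{B}\times D$.

**Lemma 1.** *If $h(X^d)=h(Y^{d'})$, then $X=Y$ and $d=d'$. In particular, $X^d=Y^{d'}$ implies $X=Y$ and $d=d'$.*

*Proof.* We use induction on $X$, for all $Y$, $d$ and $d'$. Marking and $h$ preserve the shape of a term, so $X$ and $Y$ are both basic or both compound. The basic case is the injectivity just noted. If $X=e(A,B)$ and $Y=e'(A',B')$, then by Eq. (2) the hypothesis reads

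$$h(A^e)=h\big((A')^{e'}\big)\quad\text{and}\quad h(B^d)=h\big((B')^{d'}\big).$$

By induction, the first equality gives $A=A'$ and $e=e'$, and the second gives $B=B'$ and $d=d'$. □

**Lemma 2.** *For every structure $t$, we have $G'(t)=\{X^d\mid X\in G(t),\ d\in D\}$.*

*Proof.* We use induction on $t$. For a word, this is the definition of $G'$. Let $t$ have direction $e$, functor $u$ and argument $v$. By the induction hypothesis for $u$ and Eq. (2), the members of $G'(u)$ with main operator $e$ are exactly the categories $e(A^e,B^d)$ with $e(A,B)\in G(u)$ and $d\in D$. By the induction hypothesis for $v$ and Lemma 1, $A^e\in G'(v)$ if and only if $A\in G(v)$. Applying Eq. (1) to $G'$ and then to $G$, we get

$$\begin{aligned}G'(t)&=\{B^d\mid e(A,B)\in G(u),\ A\in G(v),\ d\in D\}\\&=\{B^d\mid B\in G(t),\ d\in D\}.\qquad\square\end{aligned}$$

*Proof of Theorem 1.* By Lemma 1, two categories assigned by $G'$ that have the same type are equal, so $G'\in\mathcal{G}_{Type}$. Since $S=S^{/}$, Lemmas 1 and 2 show that $S\in G'(t)$ if and only if $S\in G(t)$. Hence $FL(G')=FL(G)$. □

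## 4 The Cost of the Normal Form

The proof of Theorem 1 is complete, and does not depend on the two complements below.

### 4.1 The Number of Assignments

By Lemma 1, $G'$ gives each word exactly twice as many categories as $G$ does. Each new category has the same shape and operators as the one it comes from. Already on $G_0$, no construction can use fewer assignments.

**Proposition 1.** *If $H\in\mathcal{G}_{Type}$ and $FL(H)=FL(G_0)$, then $H$ assigns at least two categories to $b$ and at least four to $a$.*

*Proof.* Let $t\in FL(G_0)$. Then $FA(a,t)$ and $BA(t,a)$ also belong to $FL(G_0)=FL(H)$. So there are $X,Y\in H(t)$ such that $/(X,S)$ and $\backslash(Y,S)$ are in $H(a)$. These two categories must have different types, so $X\neq Y$. Thus $H(t)$ has at least two elements.

Taking $t=b$ gives two categories for $b$. By Eq. (1), taking $t=FA(a,b)$ gives two categories for $a$ with main operator $/$, and taking $t=BA(b,a)$ gives two with main operator $\backslash$. □

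### 4.2 The Number of Basic Categories

Like the original authors, we have assumed that $\mathcal{B}$ is countably infinite. This convention can be dropped by coding basic categories as compound ones. Such codings are well known for Lambek calculi: see Hendriks (1999), who credits the undirected case to Ponse. Here the coding must also keep types distinct.

**Proposition 2.** *Every CCG is strongly equivalent to a grammar in $\mathcal{G}_{Type}$ whose only basic category is $S$. Theorem 1 therefore holds for any set $\mathcal{B}$ containing $S$, even a finite one.*

*Proof.* A CCG uses finitely many basic categories. We may therefore regard it as a grammar over a countably infinite set, and replace it by a strongly equivalent $H\in\mathcal{G}_{Type}$ using Theorem 1. Let $\mathcal{C}$ consist of $S$ and all subterms of the categories assigned by $H$. By Eq. (1), $H(t)\subseteq\mathcal{C}$ for every $t$. Let $Q_1,\dots,Q_m$ be the basic categories in $\mathcal{C}$ other than $S$. Write $|X|$ for the number of operators in $X$, which is determined by $h(X)$.

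Choose $n$ greater than every $|X|$ with $X\in\mathcal{C}$, and so large that there are at least $m$ binary trees with $n$ internal nodes. We can then pick categories $K_1,\dots,K_m$ built from $S$ alone, with $n$ operators each and pairwise distinct types. Let $\sigma$ be the substitution that fixes $S$ and replaces each $Q_i$ by $/(K_i,S)$. Each replacement adds $n+1$ operators. So for $X\in\mathcal{C}$, the remainder of $|\sigma X|$ modulo $n+1$ is $|X|$. This has two consequences.

(a) No $K_i$ belongs to $\sigma(\mathcal{C})$, because $|K_i|=n$.

(b) For $X,Y\in\mathcal{C}$, the equality $h(\sigma X)=h(\sigma Y)$ implies $h(X)=h(Y)$, and $\sigma X=\sigma Y$ implies $X=Y$. Indeed, either hypothesis gives $|X|=|Y|$, so $X$ and $Y$ are both basic or both compound. If they are basic, they are equal, since $S,\sigma Q_1,\dots,\sigma Q_m$ have distinct types. If they are compound, $\sigma$ keeps their main operators, and induction applies to their arguments and results.

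By (b), the grammar $H_\sigma=\{\langle a,\sigma X\rangle\mid\langle a,X\rangle\in H\}$ is in $\mathcal{G}_{Type}$. We show by induction on $t$ that $H_\sigma(t)=\sigma(H(t))$. For a word, this is the definition. Let $t$ have direction $e$, functor $u$ and argument $v$. A member of $\sigma(H(u))$ with main operator $e$ is either some $\sigma Q_i$, or $e(\sigma A,\sigma B)$ with $e(A,B)\in H(u)$. By (a), the first kind finds no argument in $\sigma(H(v))$. By (b), the second finds its argument there exactly when $A\in H(v)$. Eq. (1) completes the induction.

Finally, $\sigma S=S$, so (b) gives $FL(H_\sigma)=FL(H)$. □

## 5 Conclusion

The theorem of Dudau-Sofronie, Tellier and Tommasi follows from the single equation $(e(A,B))^d=e(A^e,B^d)$. The mark on the argument lets the type determine the operator (Lemma 1). The mark on the result lets the constituent be used in either direction (Lemma 2).

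The original procedure acts only where it finds a clash, so it may give a smaller grammar when clashes are rare. It must, however, follow the effect of each repair on the others. Marking every category removes the need for iteration, type-indistinguishable sets, a termination argument and a case analysis. It also gives more than the theorem asks: in $G'$, a type determines its category even when the word is unknown, and the growth factor of the lexicon is the best possible in the worst case.
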